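# Generalized multinomial coefficients that count flags, and the orders of their entropies

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every $\alpha>0$, some Fontené–Ward multinomial coefficients are asymptotic to the Tsallis $\alpha$-entropy. We ask which $\alpha$ remain possible when the coefficients must count the flags of a binomial poset that resembles a lattice of subspaces. If all intervals are lattices, only $\alpha=1$ and $\alpha=2$ occur. If the poset is *expanding* (flag-connected, with second normalized singular value below $1/2$ on every interval of length three), the values that occur are exactly the real numbers $\alpha\ge2$. The lower bound follows from a sharp comparison with the Gaussian multinomial coefficients, valid for expanding posets whose intervals have unboundedly many atoms. The examples come from groups of unitriangular matrices, and their intervals are flag-transitive and Cohen–Macaulay over $\mathbb Q$.

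**Contents**

1. Motivations and main results
2. Binomial posets and their flags
3. Expanding posets
4. Posets of unitriangular matrices
5. Asymptotic relation with the $\alpha$-entropies

## 1. Motivations and main results

A sequence $D=(D_n)_{n\ge1}$ of positive numbers with $D_1=1$ defines factorials $[n]_D!=D_1\cdots D_n$ and *Fontené–Ward multinomial coefficients*
$$W_D(k_1,\dots,k_s)=\frac{[n]_D!}{[k_1]_D!\cdots[k_s]_D!},\qquad n=k_1+\dots+k_s .$$
Let $S_1$ be Shannon entropy in nats, and let $S_\alpha(p)=(1-\sum_i p_i^\alpha)/(\alpha-1)$ for $\alpha\neq1$. We say that $D$ has *order* $\alpha>0$, with *constant* $c>0$, if
$$\ln W_D(k_1,\dots,k_s)=c\,n^\alpha S_\alpha(p_1,\dots,p_s)+o(n^\alpha)\tag{1}$$
whenever $s$ is fixed, $n\to\infty$ and $k_i/n\to p_i$.

Vigneaux [16] identified the $W_D$ as $1$-cocycles in information cohomology and showed that (1) carries their cocycle condition to the chain rule of $S_\alpha$. He considered three examples.

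1. The sequence $D_n=n$ has order $1$. Its coefficients count flags of subsets.
2. For $q>1$, the sequence $[n]_q=1+q+\dots+q^{n-1}$ has order $2$ [15]. Its coefficients, which we write $W_q$, count flags of subspaces of $\mathbb F_q^n$ when $q$ is a prime power.
3. For $K(\alpha-1)>0$, the sequence $D^\alpha_n=\exp\{K(n^{\alpha-1}-1)\}$ has order $\alpha$.

The third family is defined by a formula, as are the coefficients that Suyari [13] attached to $S_\alpha$. Vigneaux left open whether these or similar coefficients have a combinatorial meaning for $\alpha\notin\{1,2\}$.

The posets whose flags are counted by Fontené–Ward coefficients are the *binomial posets* of Doubilet, Rota and Stanley [3]. This class is very permissive. Backelin [1] constructed binomial posets with $D_n\mid D_{n+1}$, and degenerate examples of this kind have any order $\alpha>1$ (see Section 5). We therefore ask:

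> Which entropies arise from counting flags in a poset that shares the geometry of the classical examples?

We answer this for two meanings of "geometry".

The first is the existence of meets and joins. If all intervals are lattices, then either $D_n=[n]_q$, with $q$ equal to $0$, $1$ or a prime power, or $D_n$ grows at least doubly exponentially (Proposition 1). The only orders are thus $1$ and $2$.

The second is local. In the lattice of subspaces, an interval of length three is a projective plane, whose normalized incidence matrix has second singular value $\sqrt q/(q+1)$. For real $q\ge1$, we call a binomial poset *$q$-expanding* if it is flag-connected and no interval of length three exceeds this value. In Section 3 we prove that a $q$-expanding poset with unbounded $D$ satisfies
$$W_D(k_1,\dots,k_s)\ \ge\ W_q(k_1,\dots,k_s).\tag{2}$$
A single nontrivial equality forces $D_n=[n]_q$ for all $n$.

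For $q>1$, inequality (2) excludes the orders below $2$. Sections 4 and 5 show that all the others occur. More precisely, for every $q>1$, $\alpha>2$ and $K>0$ there is a $q$-expanding poset for which $D_n/D_n^\alpha$ stays between two positive constants. Hence, for every real $\alpha\ge2$, the chain rule of $S_\alpha$ is a limit of identities between numbers of flags in posets that are Cohen–Macaulay over $\mathbb Q$.

Several of our tools are known.

- The semimodular case of Proposition 1 goes back to [3].
- Lemma 1 is a special case of Kassabov's estimates on angles between subspaces [8]. Closely related bounds for path complexes, with the threshold $1/2$, are due to Leake, Lindberg and Oveis Gharan [11].
- Proposition 3 is a vanishing theorem of Garland's type [4, 6, 7].
- Our groups generalize those of Kaufman and Oppenheim [9], which give order $3$. The local estimate for them is of the kind used in [5].

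We include the proofs. To our knowledge, the comparison (2), the realization of noninteger orders by expanding posets and the growth dichotomy for lattices are new.

## 2. Binomial posets and their flags

**Definition 1** ([3], [12, §3.18]). A poset with a least element and an infinite chain is *binomial* if its intervals are finite and graded, and the number $B(n)$ of maximal chains of an interval depends only on its length $n$.

We call an interval of length $n$ an *$n$-interval*. Set $D_n=B(n)/B(n-1)$, so that $B(n)=[n]_D!$. The order of the poset, when it exists, is the order of $D$.

A *flag of type* $(k_1,\dots,k_s)$ in an $n$-interval $[x,y]$ is a sequence $x=z_0\le\dots\le z_s=y$ in which $[z_{i-1},z_i]$ has length $k_i$. Each maximal chain contains one such flag, and each such flag lies in $\prod_iB(k_i)$ maximal chains. So there are $W_D(k_1,\dots,k_s)$ flags of this type, and the one contained in a uniformly random maximal chain is uniformly distributed. The cocycle condition of [16] says that a flag can be chosen by first choosing a coarser flag and then refining each step.

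In particular, an $n$-interval has $D_n$ atoms and $D_n$ coatoms. Each coatom lies above $D_{n-1}$ atoms, so $D$ is a nondecreasing sequence of integers. If $D$ has order $\alpha$, then (1) gives
$$\ln W_D(n,n)=\sum_{i=1}^n\ln\frac{D_{n+i}}{D_i}\sim c'n^\alpha\quad\text{for some }c'>0.\tag{3}$$
Two consequences will be used. First, $D$ is unbounded, because otherwise it is eventually constant and the sum is bounded. Second, $\ln D_n=O(n^\alpha)$, because all terms are nonnegative and the first is $\ln D_{n+1}$.

**Proposition 1.** *Suppose that all intervals of a binomial poset are lattices. Then one of the following holds.*

1. *$D_n=[n]_q$ for all $n$, where $q$ is $0$, $1$ or a prime power. The intervals of length at least $4$ are, respectively, chains, Boolean lattices or lattices of subspaces over $\mathbb F_q$.*
2. *There is $\kappa>0$ such that $\ln D_n\ge\kappa\big(\frac{1+\sqrt5}2\big)^n$ for all large $n$.*

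*Proof.* Let $j_n$ be the number of ordered pairs of atoms of an $n$-interval whose join is the top element. Sorting all pairs of atoms by their join shows, by induction, that $j_n$ depends only on $n$ and that
$$D_n^2=\sum_{k=1}^nW_D(k,n-k)\,j_k .$$
With $c_k=j_k/[k]_D!\ge0$, this becomes
$$D_n=1+\sum_{k=2}^nc_k\,D_{n-1}\cdots D_{n-k+1}.\tag{4}$$

Suppose that $c_k=0$ for all $k\ge3$. Then $D_n=[n]_q$, where $q=c_2=D_2-1$. In any interval, two distinct covers of an element have a join that covers both. Counting meets of coatoms gives the same numbers $j_k$, so the dual statement also holds. The intervals are therefore modular.

If $q=0$, they are chains. If $q\ge1$, every element of rank at least $2$ covers at least two elements, so every element is a join of atoms. A finite modular lattice with this property is a product of a Boolean lattice and projective geometries, and a projective geometry of length at least $4$ is a lattice of vector subspaces [2, Ch. IV]. All lines have $q+1$ points, so we are in the first case.

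Suppose now that $c_m>0$ for some $m\ge3$. Then $D_m>1$, so $D_n>D_{n-1}$ for some $n$. For any such $n$, one of $c_2,\dots,c_n$ is positive, and each product in (4) increases strictly when $n$ is replaced by $n+1$. Hence $D_{n+1}>D_n$, and it follows that $D_n\to\infty$. For $n\ge m$, equation (4) gives $D_n\ge c_mD_{n-1}D_{n-2}$, that is,
$$\ln(c_mD_n)\ge\ln(c_mD_{n-1})+\ln(c_mD_{n-2}).$$
These logarithms are eventually positive, which gives the second case. ∎

## 3. Expanding posets

A binomial poset is *flag-connected* if, in every interval, any maximal chain can be turned into any other by changing one element at a time.

The atoms and coatoms of a $3$-interval $I$ have an incidence matrix $M$ of size $D_3\times D_3$, whose rows and columns sum to $D_2$. Let $\lambda(I)$ be the norm of $M/D_2$ on the vectors of sum zero.

**Definition 2.** Let $q\ge1$ be real. A binomial poset is *$q$-expanding* if it is flag-connected and every $3$-interval satisfies
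$$\lambda(I)\le\lambda_q:=\frac{\sqrt q}{q+1}.$$
It is *expanding* if it is $q$-expanding for some $q>1$.

Only finitely many matrices $M$ occur in a given poset. So a flag-connected binomial poset is expanding exactly when $\lambda(I)<1/2$ for all $I$.

A projective plane of order $q$ satisfies $MM^{\mathsf T}=q\,\mathrm{Id}+\mathbf J$, where $\mathbf J$ is the all-ones matrix. Hence the finite-dimensional subspaces of an infinite-dimensional space over $\mathbb F_q$ form a $q$-expanding poset. Likewise, the finite subsets of $\mathbb N$ form a $1$-expanding poset.

### 3.1. Averaging operators

Let $P,T$ be orthogonal projections on a finite-dimensional Euclidean space. Write $P\wedge T$ for the projection onto the intersection of their images, and set
$$\cos(P,T)=\|PT-P\wedge T\|.$$
Splitting the space into common invariant subspaces of dimension at most two gives the following standard facts.

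- $\cos(P,T)^2$ is the largest eigenvalue of $PTP$ in $(0,1)$, or $0$ if there is none.
- If $Pv=v$ and $(P\wedge T)v=0$, then $\|Tv\|\le\cos(P,T)\|v\|$.
- $\cos(P,T)=\cos(T,P)=\cos(1-P,1-T)$.

**Lemma 1.** *Let $P_1,\dots,P_m$ be orthogonal projections such that $P_iP_j=P_jP_i$ for $|i-j|\ge2$, and $\cos(P_i,P_{i+1})\le\lambda_q$. Put $\Pi_0=1$ and $\Pi_k=P_1\wedge\dots\wedge P_k$. Then, for $0\le k<m$,*
$$\cos(\Pi_k,P_{k+1})^2\le\theta_k:=\frac{q\,[k]_q}{(q+1)[k+1]_q}<\frac12 .$$

*Proof.* The last inequality follows from $q[k]_q<[k+1]_q$. The identity $[k+1]_q=(q+1)[k]_q-q[k-1]_q$ gives $\theta_k=\lambda_q^2/(1-\theta_{k-1})$. We use induction on $k$, the case $k=0$ being trivial.

Let $v$ be a unit eigenvector of $\Pi_kP_{k+1}\Pi_k$ with eigenvalue $\mu\in(0,1)$, and set $w=P_{k+1}v-\mu v$. Then $\Pi_kw=0$ and $\|w\|^2=\mu(1-\mu)$. Also $\Pi_{k-1}w=w$, because $P_{k+1}$ commutes with $\Pi_{k-1}$. The induction hypothesis gives
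$$\|P_kw\|^2\le\theta_{k-1}\,\mu(1-\mu).$$

The operator $X=P_kP_{k+1}P_k$ has its spectrum in $[0,\lambda_q^2]\cup\{1\}$, and $Xv=\mu v+P_kw$ is an orthogonal sum. Therefore
$$0\le\langle(1-X)(\lambda_q^2-X)v,v\rangle=(1-\mu)(\lambda_q^2-\mu)+\|P_kw\|^2\le(1-\mu)\big(\lambda_q^2-(1-\theta_{k-1})\mu\big).$$
Hence $\mu\le\theta_k$. ∎

Fix an $n$-interval of a $q$-expanding poset. Let $\mathcal H$ be the space of real functions on its maximal chains $x_0<x_1<\dots<x_n$, with the inner product of the uniform probability. For $0<i<n$, let $P_i$ average over $x_i$ while keeping the other elements fixed.

These projections satisfy the hypotheses of Lemma 1. Nonadjacent ones commute. Fixing all elements except $x_i$ and $x_{i+1}$ splits $\mathcal H$ into subspaces invariant under $P_i$ and $P_{i+1}$, and on each of them the cosine is $\lambda([x_{i-1},x_{i+2}])$. By flag-connectedness, $\Pi_{n-1}$ is the projection onto the constants.

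### 3.2. Comparison with the Gaussian coefficients

**Proposition 2.** *Let $q\ge1$, and consider a $q$-expanding binomial poset with unbounded $D$. Then $D_n/[n]_q$ is nondecreasing, and (2) holds for all $k_1,\dots,k_s$.*

*If (2) is an equality for one tuple with at least two nonzero entries, then $D_n=[n]_q$ for all $n$. In that case $q$ is $1$ or a prime power, and the intervals of length at least $4$ are Boolean lattices or lattices of subspaces over $\mathbb F_q$.*

*Proof.* Take $k\ge1$, an interval of length $k+2$, and an atom $a$ of this interval. For a random maximal chain and $j\ge1$,
$$\Pr(a\le x_j)=\frac{W_D(j-1,k+2-j)}{W_D(j,k+2-j)}=\frac{D_j}{D_{k+2}}.$$
Let $f$ be the indicator of the event $a\not\le x_{k+1}$, and put
$$\varepsilon=\mathbb Ef=1-\frac{D_{k+1}}{D_{k+2}},\qquad\eta=\Pr(a\not\le x_k)=1-\frac{D_k}{D_{k+2}}.$$
Since $\Pi_kf=f$ and $\Pi_{k+1}f=\varepsilon$, Lemma 1 gives
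$$\|P_{k+1}f\|^2\le\varepsilon^2+\theta_k\,\varepsilon(1-\varepsilon).$$
On the other hand, $P_{k+1}f$ has mean $\varepsilon$ and vanishes whenever $a\le x_k$. By the Cauchy–Schwarz inequality, $\varepsilon^2\le\eta\,\|P_{k+1}f\|^2$. Combining the two estimates, we obtain
$$\frac{\varepsilon}{1-\varepsilon}\le\theta_k\,\frac{\eta}{1-\eta},$$
which also holds trivially if $\varepsilon=0$.

Set $\delta_k=1/D_k-1/D_{k+1}$. After division by $D_{k+2}$, the last inequality reads $\delta_{k+1}\le\theta_k(\delta_k+\delta_{k+1})$, or
$$\delta_{k+1}\le\frac{\theta_k}{1-\theta_k}\,\delta_k=\frac{q\,[k]_q}{[k+2]_q}\,\delta_k.\tag{5}$$
The numbers
$$\gamma_k=\frac1{[k]_q}-\frac1{[k+1]_q}=\frac{q^k}{[k]_q[k+1]_q}$$
satisfy (5) with equality. So $\sigma_k=\delta_k/\gamma_k$ is nonincreasing. Because $D$ is unbounded, the series $\sum_{k\ge n}\delta_k$ sums to $1/D_n$, and
$$\frac{[n]_q}{D_n}=\frac{\sum_{k\ge n}\gamma_k\sigma_k}{\sum_{k\ge n}\gamma_k}.\tag{6}$$
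This weighted mean of a tail of $\sigma$ is nonincreasing in $n$. Thus $\rho_n=D_n/[n]_q$ is nondecreasing, and
$$\frac{W_D(k_1,\dots,k_s)}{W_q(k_1,\dots,k_s)}=\prod_{i=1}^s\prod_{j=1}^{k_i}\frac{\rho_{k_1+\dots+k_{i-1}+j}}{\rho_j}\ge1 .$$

Suppose that this product equals $1$ for a tuple with two nonzero entries. Then $\rho_2=\rho_1$. By (6), all the $\sigma_k$ are equal, so $D_n=[n]_q$ for all $n$.

The matrix $M$ of a $3$-interval now has size $v=q^2+q+1$, and
$$\operatorname{tr}MM^{\mathsf T}=v(q+1)=(q+1)^2+(v-1)q .$$
The $v-1$ eigenvalues of $MM^{\mathsf T}$ on vectors of sum zero are at most $q$, so they all equal $q$. Hence $MM^{\mathsf T}=q\,\mathrm{Id}+\mathbf J$, and the $3$-interval is a projective plane (a triangle if $q=1$).

The proper part of an $n$-interval is therefore a residually connected geometry with diagram $A_{n-1}$. By a theorem of Tits [14], every such geometry is the geometry of subspaces of a generalized projective space. So the intervals are lattices, and Proposition 1 finishes the proof. ∎

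### 3.3. Computation of the homology

**Proposition 3.** *In a $q$-expanding binomial poset, the order complex of the proper part of an $n$-interval has reduced rational homology only in degree $n-2$. In other words, all intervals are Cohen–Macaulay over $\mathbb Q$.*

*Proof.* We use real coefficients and induction on $n$. The case $n\le2$ is clear.

Let $\Delta_k$ be the order complex of the elements of ranks $1,\dots,k$. It is obtained from $\Delta_{k-1}$ by attaching a cone over the open interval $(x_0,x)$ for each $x$ of rank $k$. By induction, for $1\le k\le n-1$ the pair $(\Delta_k,\Delta_{k-1})$ has homology only in degree $k-1$. Call this group $C_k$. As in cellular homology, the complex
$$C_{n-1}\to\dots\to C_1\to C_0=\mathbb R$$
has homology $\widetilde H_{k-1}(\Delta_{n-1})$ at $C_k$. The last map is onto, so we must prove exactness for $1\le k\le n-2$.

An element of $C_k$ is a function of $x_1<\dots<x_k$ whose sum over $x_i$ vanishes for each $i<k$. Up to sign, the differential is summation over $x_k$. Define projections of $\mathcal H$ by
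$$E_k=P_{k+1}\wedge\dots\wedge P_{n-1},\qquad\Lambda_k=(1-P_1)\wedge\dots\wedge(1-P_k),$$
where empty meets are $1$. By flag-connectedness, $E_k$ is the conditional expectation given $x_1,\dots,x_k$. It commutes with $\Lambda_{k-1}$, and $C_k$ is the image of $\Lambda_{k-1}E_k$. Given $x_1,\dots,x_{k-1}$, the element $x_k$ is uniform among its $D_{n-k+1}$ possible values. So the differential on $C_k$ is a nonzero multiple of $E_{k-1}$.

Let $v\in C_k$ be a cycle orthogonal to all boundaries. Then $E_{k-1}v=0$. Also $\langle v,w\rangle=\langle v,E_kw\rangle=0$ for all $w\in C_{k+1}$, and therefore $\Lambda_kv=\Lambda_kE_{k+1}v=0$. Apply Lemma 1 to the sequences $P_{n-1},\dots,P_k$ and $1-P_1,\dots,1-P_k$. This gives
$$\|v\|^2=\|P_kv\|^2+\|(1-P_k)v\|^2\le(\theta_{n-k-1}+\theta_{k-1})\|v\|^2 .$$
Both numbers $\theta$ are less than $1/2$, so $v=0$. ∎

## 4. Posets of unitriangular matrices

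Fix a prime power $r$. A *triangular system* $R$ consists of finite-dimensional $\mathbb F_r$-vector spaces $R_{ij}$, for $1\le i<j$, with associative bilinear products $R_{ij}\times R_{jk}\to R_{ik}$. It is *spanning* if the image of each product spans its target. It has *dimensions* $(e_n)$ if $\dim R_{ij}=e_{j-i}$ for all $i<j$.

### 4.1. The coset poset

Let $G$ be the group of upper unitriangular matrices, indexed by the positive integers, whose $(i,j)$ entry lies in $R_{ij}$ and is zero for all but finitely many $i<j$. For a set $J$ of consecutive indices, let $G_J$ be the subgroup of matrices whose off-diagonal entries vanish outside $J\times J$. For $k\ge0$, put
$$H_k=G_{[1,k]}\times G_{[k+1,\infty)}.$$
Let $\mathcal P(R)$ be the disjoint union of the coset spaces $G/H_k$. Declare $gH_k\le g'H_l$ if $k\le l$ and the two cosets meet.

**Proposition 4.** *If $R$ has dimensions $(e_n)$, then $\mathcal P(R)$ is a binomial poset with $D_{n+1}=r^{e_n}D_n$. Each interval has a group of automorphisms acting simply transitively on its maximal chains.*

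*If $R$ is also spanning, then $\mathcal P(R)$ is flag-connected and $\lambda(I)\le r^{-1/2}$ for every $3$-interval $I$.*

*Proof.* We first show that any sequence $z_1\le\dots\le z_m$ of cosets has a common element. Suppose that $g$ lies in $z_1,\dots,z_{m-1}$, and that $z_{m-1}\in G/H_l$. Take $g'\in z_{m-1}\cap z_m$ and write $g'=guv$, with $u\in G_{[l+1,\infty)}$ and $v\in G_{[1,l]}$. We have $u\in H_k$ for $k\le l$, and $v\in H_k$ for $k\ge l$. So $gu$ lies in all the $z_i$.

It follows that $\le$ is a partial order with least element $H_0=G$. Every finite chain lies in a chain $(gH_k)_{k\ge0}$, so the intervals are graded and each is a left translate of some $[H_a,H_b]$.

The maximal chains of $[H_a,H_b]$ are the $(gH_k)_{a\le k\le b}$ with $g\in H_a\cap H_b$. For $a<b$ we have
$$H_a\cap H_b=G_{[1,a]}\times G_{[a+1,b]}\times G_{[b+1,\infty)},\qquad\bigcap_{k=a}^bH_k=G_{[1,a]}\times G_{[b+1,\infty)}.$$
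Thus $G_{[a+1,b]}$ acts simply transitively on these chains. Its order is $r^{\sum_{d<n}(n-d)e_d}$, where $n=b-a$. This proves the first part.

Now let $R$ be spanning. For $u\in R_{ij}$ and $v\in R_{jk}$, the commutator of the elementary matrices $1+u$ and $1+v$ is $1+uv$. Hence $G_{[a+1,b]}$ is generated by the groups $G_{[i,i+1]}$ with $a<i<b$. Multiplying $g$ on the right by an element of $G_{[i,i+1]}$ can change only the element of rank $i$ in its chain. So the poset is flag-connected.

For the interval $[H_a,H_{a+3}]$, write $U=R_{a+1,a+2}$, $V=R_{a+2,a+3}$ and $Z=R_{a+1,a+3}$. Consider the matrix with entries $u\in U$, $v\in V$ and $w\in Z$. Its atom is labelled by $(u,w-uv)$ and its coatom by $(v,w)$. The normalized incidence operator is therefore
$$Tf(u,z)=\mathbb E_v\,f(v,z+uv).$$

This operator respects the orthogonal decomposition by additive characters $\chi$ of $Z$, so it suffices to consider $f(v,w)=\phi(v)\chi(w)$. If $\chi$ is trivial and $f$ has mean zero, then $Tf=0$. If $\chi$ is nontrivial, then
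$$N=\{v\in V:\chi(uv)=1\text{ for all }u\in U\}$$
is an $\mathbb F_r$-subspace of $V$, and it is proper because $R$ is spanning. Hence
$$\|Tf\|^2=\mathbb E_{v,v'}\,\phi(v)\overline{\phi(v')}\,\mathbf 1_N(v-v')\le\frac{|N|}{|V|}\|f\|^2\le\frac1r\|f\|^2 .\qquad∎$$

**Example.** Let $R_{ij}$ be the space of polynomials of degree at most $j-i$ in $m$ variables. Then
$$\log_r[n]_D!=\binom{n+m+1}{m+2}-n,$$
so the order is $m+2$. For $m=1$, the groups $G_{[1,n]}$ are the unipotent groups of [9].

### 4.2. Prescribing the dimensions

More generally, one can take $R_{ij}=A_{j-i}$ for a graded algebra $A$ generated in degree one. By Bergman's gap theorem [10, Ch. 2], the sum $e_1+\dots+e_n$ then grows at most linearly or at least quadratically. This misses all orders in $(2,3)$.

We avoid the gap by letting the products depend on the position. That makes the dimensions depend on the position too, and a second step corrects them.

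**Lemma 2.** *Let $g$ be a positive, nondecreasing, unbounded sequence such that $g(2n)/g(n)$ is bounded. Let $(e_n)$ be integers such that $e_n/g(n)$ lies between two positive constants for large $n$. Then there is a spanning triangular system with dimensions $(e'_n)$, where $e'_n=e_n$ for all large $n$.*

*Proof.* A *window* is a nonempty finite set of consecutive positive integers. A *word* on a window is a map from it to a fixed finite alphabet.

Suppose that we have a set $\mathcal L_J$ of words on each window $J$, and that these sets are closed under restriction to subwindows. Let $R_{ij}$ have basis $\mathcal L_{[i,j-1]}$. Define the product of two basis words to be their concatenation if this belongs to the family, and $0$ otherwise. Closure under restriction makes the product associative and spanning. It remains to find such a family with $|\mathcal L_J|=e'_{|J|}$.

*Choice of constants.* After rescaling $g$, we may assume that $g(n)\le e_n\le Lg(n)$ for large $n$, with $L\ge1$. Choose an integer $k\ge1$ such that $g(2n)\le2^kg(n)$ for all $n$, and put $h=g^{1/k}$. Iterating this bound gives
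$$m/h(m)\le2n/h(n)\qquad(m\le n).$$
Choose an integer $t$ so large that
$$(t+1)^2\ge12^kL(2t+1)\qquad\text{and}\qquad C:=3(2t+1)^{1/k}\ge h(1).$$
Let $b_n$ be the least power of $2$ that is at least $C\max_{m\le n}m/h(m)$. Then $b_n$ is a positive integer, $b_n\mid b_{n+1}$, and
$$Cn/h(n)\le b_n\le4Cn/h(n).$$
Put $y_n=\max(1,n/b_n)^k$. Since $h$ is unbounded, for large $n$ we have
$$g(n)/(4C)^k\le y_n\le g(n)/C^k.\tag{7}$$

*A family of about the right size.* On a window of length $n$, allow the binary word that is identically $0$, and the binary words with a single $1$ placed at a multiple of $b_n$. Because $b_n\mid b_{n+1}$, these words are closed under restriction. Their number lies between $1+\lfloor n/b_n\rfloor$ and $1+\lceil n/b_n\rceil$.

Let $\mathcal K_J$ be the set of $k$-tuples of such words on $J$, regarded as words over $\{0,1\}^k$. Then
$$y_n\le|\mathcal K_J|\le3^ky_n\qquad(|J|=n).$$

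*Correction of the sizes.* Give every letter a left mark and a right mark, each in $\{0,\dots,t\}$. Consider the marked words whose underlying word lies in $\mathcal K_J$, whose left marks vanish except possibly at the first position, and whose right marks vanish except possibly at the last. There are $(t+1)^2|\mathcal K_J|$ of them, and they are closed under restriction.

A word with both a nonzero left mark and a nonzero right mark is not the restriction of any longer word of the family. There are $t^2|\mathcal K_J|$ such words, and we may delete any of them, independently for each $J$. We can therefore give all windows of length $n$ exactly $e'_n$ words, for any integer $e'_n$ in
$$\big[\,3^k(2t+1)y_n,\ (t+1)^2y_n\,\big].$$
This interval always has length at least $1$, so it contains an integer. By (7) and the choice of $t$ and $C$, it contains $[g(n),Lg(n)]$ for large $n$. For those $n$ we take $e'_n=e_n$. ∎

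For instance, there is an expanding binomial poset with $D_{n+1}/D_n=5^{\lfloor\sqrt n\rfloor}$ for all large $n$.

## 5. Asymptotic relation with the $\alpha$-entropies

**Theorem.**

1. *A binomial poset whose intervals are lattices can only have order $1$ or $2$, and both occur.*
2. *For each real $q>1$, a $q$-expanding binomial poset of order $\alpha$ exists if and only if $\alpha\ge2$. Its intervals are Cohen–Macaulay over $\mathbb Q$, and it can be chosen so that they are flag-transitive.*
3. *For $\alpha>2$ and $K>0$, the poset in part 2 can also be chosen so that $D_n/D_n^\alpha$ lies between two positive constants. In particular, every constant $c>0$ occurs in (1).*

*Proof.* For part 1, the consequences of (3) rule out both the second case of Proposition 1 and the value $q=0$. The remaining sequences are those of the Boolean lattice and the lattices of subspaces, whose orders are $1$ and $2$.

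Suppose that a $q$-expanding poset has order $\alpha$, with $q>1$. Then $D$ is unbounded, and Proposition 2 gives
$$W_D(n,n)\ge\prod_{i=1}^n\frac{[n+i]_q}{[i]_q}\ge q^{n^2}.$$
By (3), $\alpha\ge2$. The order $2$ is attained by the lattice of subspaces over any finite field with at least $q$ elements. The Cohen–Macaulay property is Proposition 3.

Finally, let $\alpha>2$ and $K>0$. Choose a prime power $r\ge(q+1)^2/q$, and put
$$e_n=\lfloor\log_rD^\alpha_{n+1}\rfloor-\lfloor\log_rD^\alpha_n\rfloor\sim\frac{K(\alpha-1)}{\ln r}\,n^{\alpha-2}.$$
Apply Lemma 2 with $g(n)=n^{\alpha-2}$, and then Proposition 4. Since $r^{-1/2}\le\lambda_q$, the resulting poset is $q$-expanding, and its intervals are flag-transitive.

For this poset, $\log_rD_n-\lfloor\log_rD^\alpha_n\rfloor$ is eventually constant. So $D_n/D_n^\alpha$ lies between two positive constants. Summing the logarithms gives $\ln[n]_D!=Kn^\alpha/\alpha+O(n^{\alpha-1})$, and therefore
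$$\ln W_D(k_1,\dots,k_s)=\frac{K(\alpha-1)}{\alpha}\,n^\alpha\,S_\alpha\Big(\frac{k_1}n,\dots,\frac{k_s}n\Big)+O(n^{\alpha-1}).\qquad∎$$

We end with three comments on the scope of the theorem.

1. Flag-connectedness cannot be dropped from part 2. Given $1<\alpha<2$, choose $e_n\in\{0,1\}$ with $e_2=0$ and $e_1+\dots+e_n\sim n^{\alpha-1}$. Let $R$ have these dimensions and zero products. Then $\mathcal P(R)$ has order $\alpha$. Moreover $\lambda(I)=0$ for every $3$-interval, because $D_3=D_2$.
2. In the examples of noninteger order, intervals of equal length have the same numbers of flags, but we do not claim that they are isomorphic. We also make no claim about their homology in positive characteristic.
3. We have not decided whether a flag-connected binomial poset can have an order strictly between $1$ and $2$. By the theorem, such a poset would contain an interval that is not a lattice, and a $3$-interval with $\lambda(I)\ge1/2$.
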